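\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\gU}{\gamma_{U\!R}}
\newcommand{\gV}{\gamma_V}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\thedefinition}{D.\arabic{definition}}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newtheorem*{remark*}{Remark}

\title{Dictionary Based Robust PCA without a Dual Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rambhatla, Li and Haupt gave deterministic conditions under which a convex program separates a low-rank matrix from a matrix that is sparse in a known dictionary. We give a short, self-contained proof of their theorem, for thin and fat dictionaries at once and with the same constants. The known proof solves a linear system for a dual certificate and then controls an inverse Gram matrix in two norms. Ours bounds one inner product, between a perturbation and a column-normalized copy of its on-support part. Small examples show that the provisos we make explicit in the statement are necessary.
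\end{abstract}

\section{Introduction}
Two superimposed signals can often be separated when their structures differ enough. This paper concerns data of the form
\begin{equation}\label{model}
\mb{Y}=\mb{X}_0+\mb{R}\mb{A}_0,
\end{equation}
where $\mb{X}_0\in\mathbb{R}^{n\times m}$ has rank $r\ge1$, the dictionary $\mb{R}\in\mathbb{R}^{n\times d}$ is known, and $\mb{A}_0\in\mathbb{R}^{d\times m}$ is a non-zero matrix with at most $s$ non-zero entries. The task is to find $\mb{X}_0$ and $\mb{A}_0$.

For $\mb{R}=\mb{I}$ this is Robust PCA \cite{CLMW,CSPW,HKZ}. Mardani, Mateos and Giannakis \cite{MMG} treated dictionaries with orthonormal rows. Rambhatla, Li and Haupt \cite{RLH} extended that analysis to frames and to dictionaries with the restricted isometry property (RIP), and the details of their proof appear in the journal version \cite{RLRH}. More recently, Chen and Wang \cite{CW} studied eq.~\eqref{model} under different hypotheses. All of these works construct a dual certificate.

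Our subject is the main theorem of \cite{RLH}. The only proof we know of, that of \cite{RLH,RLRH}, vectorizes the optimality equations with a Kronecker product and takes their least-norm solution. It rests on five lemmata: a certificate criterion, a bound on a smallest singular value, two bounds on the right-hand side, and an $\ell_\infty$ operator bound for a product involving the inverse of an $s\times s$ Gram matrix. We replace all of this with one inequality, Lemma~\ref{key}, and a direct comparison of objective values. No system is solved and no matrix is inverted.

The outline comes from compressed sensing. Lemma~\ref{key} is a \emph{robust null space property} in the sense of \cite[Ch.~4]{FR}, and pairing a perturbation with its on-support part is a familiar way to prove such inequalities \cite{Candes}. The nuclear norm subgradient \cite{Watson} and the splitting in eq.~\eqref{split} are also standard; see \cite{CSPW,CW}. What we add is to normalize the on-support part \emph{one column at a time}. This gives the entrywise control that previously required the inverse Gram matrix.

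Section~\ref{sec:form} fixes the notation. Section~\ref{sec:main} states and proves the theorem, section~\ref{sec:ex} gives the examples, and section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:form}
We use the setting and parameters of \cite{RLH}. The convex program is
\begin{equation}\label{opt}
\underset{\mb{X},\mb{A}}{\text{minimize}}\ \ \|\mb{X}\|_*+\lambda\|\mb{A}\|_1\quad\text{s.t.}\quad\mb{Y}=\mb{X}+\mb{RA}.
\end{equation}
Here $\|\cdot\|_*$ is the nuclear norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, a prime for the transpose, and $\mb{R}_i$ for column $i$ of $\mb{R}$. The dictionary satisfies
\begin{equation}\label{frame}
F_L\|\mb{v}\|^2\le\|\mb{Rv}\|^2\le F_U\|\mb{v}\|^2,\qquad 0<F_L\le F_U,
\end{equation}
in one of two senses.
\begin{itemize}
\item \emph{Thin case} ($d\le n$). Eq.~\eqref{frame} holds for all $\mb{v}$. We set $\kappa:=\min(s,d)$.
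\item \emph{Fat case} ($d>n$). Eq.~\eqref{frame} holds for all $k$-sparse $\mb{v}$, with $F_L=1-\delta$, $F_U=1+\delta$ and $k\ge2$, and the columns of $\mb{A}_0$ are $k$-sparse. We set $\kappa:=\min(s,k)$.
\end{itemize}
In both cases the number $s_j$ of non-zeros in column $j$ of $\mb{A}_0$ is at most $\kappa$. Also, applying eq.~\eqref{frame} to $\mb{e}_i$ and to $\mb{e}_i\pm\mb{e}_l$ gives
\begin{equation}\label{coh}
\|\mb{R}_i\|^2\le F_U,\qquad |\mb{R}_i'\mb{R}_l|\le\rho:=\tfrac12(F_U-F_L)\quad(i\ne l).
\end{equation}

Let $\mb{X}_0=\mb{U\Sigma V}'$ be the compact singular value decomposition, and let $\mb{P}_U=\mb{UU}'$ and $\mb{P}_V=\mb{VV}'$. The maps
\[
\mc{P}_\Phi(\mb{Z})=\mb{P}_U\mb{Z}+(\mb{I}-\mb{P}_U)\mb{Z}\mb{P}_V,\qquad
\mc{P}_{\Phi^\perp}(\mb{Z})=(\mb{I}-\mb{P}_U)\mb{Z}(\mb{I}-\mb{P}_V)
\]
are complementary orthogonal projections. Let $\Omega$ be the space of $d\times m$ matrices that vanish off the support of $\mb{A}_0$, and let $\Omega_R:=\{\mb{RH}:\mb{H}\in\Omega\}$. We write $\mb{H}=\mb{H}_\Omega+\mb{H}_\perp$ for the parts of $\mb{H}$ on and off that support. The incoherence parameters are
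\[
\mu:=\max_{\mb{Z}\in\Omega_R\setminus\{\mb{0}\}}\frac{\|\mc{P}_\Phi(\mb{Z})\|_F}{\|\mb{Z}\|_F},\qquad
\gU:=\max_i\frac{\|\mb{P}_U\mb{R}_i\|^2}{\|\mb{R}_i\|^2},\qquad
\gV:=\max_j\|\mb{P}_V\mb{e}_j\|^2,
\]
and $\xi:=\|\mb{R}'\mb{UV}'\|_\infty$. Note that $\gV\ge r/m>0$. Since $\mb{P}_U\mb{Z}=\mb{P}_U\mc{P}_\Phi(\mb{Z})$ and $\mb{Z}\mb{P}_V=\mc{P}_\Phi(\mb{Z})\mb{P}_V$, we have
\begin{equation}\label{mu}
\|\mb{P}_U\mb{Z}\|_F\le\mu\|\mb{Z}\|_F\quad\text{and}\quad\|\mb{Z}\mb{P}_V\|_F\le\mu\|\mb{Z}\|_F\qquad\text{for }\mb{Z}\in\Omega_R.
\end{equation}

\section{Main Result}\label{sec:main}
The constants below are those of \cite{RLH}. In particular, collecting terms shows that $c$ equals their $c_t$ in the thin case and their $c_f$ in the fat case.

\begin{definition}
Let $\sigma:=\sqrt{F_L}\,(1-\mu)$, and
\[
c:=(\rho+F_U\gU)(\kappa+s\gV)+F_Us\gV,\qquad C:=\frac{c}{\sigma^2-c},\qquad\lambda_{\min}:=\frac{1+C}{1-C}\,\xi.
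\]
\end{definition}
\begin{definition}
$\lambda_{\max}:=\big(\sigma-\mu\sqrt{rF_U}\big)/\sqrt{s}$.
\end{definition}
\begin{assumption}\label{A1}
$\lambda_{\min}\le\lambda_{\max}$.
\end{assumption}
\begin{assumption}\label{A2}
$0\le C<1$. As $c>0$, this is equivalent to $2c<\sigma^2$.
\end{assumption}

\begin{theorem}[{cf.\ \cite[Thm.~1]{RLH}}]\label{main}
In either the thin or the fat case, suppose that \ref{A1} and \ref{A2} hold. Then for every positive $\lambda\in[\lambda_{\min},\lambda_{\max}]$ the pair $\{\mb{X}_0,\mb{A}_0\}$ solves eq.~\eqref{opt}. It is the only solution, except possibly when both $\mu=0$ and $\lambda=\lambda_{\max}$.
\end{theorem}

The conditions \ref{A2} and $\lambda>0$ are both required at the end of the proof in \cite{RLH}, and \ref{A2} is part of the statement in \cite{RLRH}. In place of \ref{A2}, the printed statement in \cite{RLH} lists
\begin{equation}\label{printed}
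s\le\frac{(1-\mu)^2}{2}\,\frac{m}{r},\qquad\gU\le\frac{(1-\mu)^2-2s\gV}{2(\kappa+s\gV)},
\end{equation}
and the proof there asserts that these and \ref{A1} imply \ref{A2}. They do not, and the theorem is false without \ref{A2}. It is also false without the endpoint exception, or if $k=1$ is allowed. Section~\ref{sec:ex} shows all three failures and settles the case $\lambda=0$. We do not need to assume eq.~\eqref{printed}, unit-norm columns, or the relations among the dimensions imposed in \cite{RLH}.

\subsection{Proof}
The feasible points of eq.~\eqref{opt} are the pairs $\{\mb{X}_0-\mb{RH},\,\mb{A}_0+\mb{H}\}$ with $\mb{H}\in\mathbb{R}^{d\times m}$. Fix $\mb{H}$ and put $\mb{N}:=\mc{P}_{\Phi^\perp}(\mb{RH})$. The part $\mb{H}_\Omega$ can lower the objective, while $\mb{N}$ and $\mb{H}_\perp$ raise it. The following lemma bounds the first by the other two.

\begin{lemma}\label{key}
Under \ref{A2},
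\[
\sigma\|\mb{H}_\Omega\|_1\le\sqrt{s}\,\|\mb{N}\|_F+\frac{c}{\sigma}\,\|\mb{H}_\perp\|_1.
\]
\end{lemma}

\begin{proof}
Let $\mb{h}_j$ be column $j$ of $\mb{H}_\Omega$. By Cauchy--Schwarz and eq.~\eqref{frame}, $\sqrt{F_L}\|\mb{h}_j\|_1\le\sqrt{s_j}\|\mb{Rh}_j\|$. Let $\mb{Z}\in\Omega_R$ be the matrix with columns
\[
\mb{z}_j:=\mb{Rw}_j,\qquad\mb{w}_j:=\frac{\sqrt{s_j}}{\|\mb{Rh}_j\|}\,\mb{h}_j\qquad(\mb{w}_j:=\mb{0}\text{ if }\mb{h}_j=\mb{0}).
\]
Then $\|\mb{z}_j\|\le\sqrt{s_j}$, $\|\mb{Z}\|_F\le\sqrt{s}$ and $\|\mb{w}_j\|_1\le\kappa/\sqrt{F_L}$. Pairing $\mb{Z}$ with $\mb{RH}_\Omega=\mb{N}+\mc{P}_\Phi(\mb{RH}_\Omega)-\mc{P}_{\Phi^\perp}(\mb{RH}_\perp)$ gives
\begin{equation}\label{pair}
\sqrt{F_L}\|\mb{H}_\Omega\|_1\le\langle\mb{Z},\mb{RH}_\Omega\rangle
=\langle\mb{Z},\mb{N}\rangle+\langle\mb{R}'\mc{P}_\Phi(\mb{Z}),\mb{H}_\Omega\rangle-\langle\mb{R}'\mc{P}_{\Phi^\perp}(\mb{Z}),\mb{H}_\perp\rangle.
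\end{equation}
The first term on the right is at most $\sqrt{s}\|\mb{N}\|_F$. For the other two, the formula for $\mc{P}_\Phi$ shows that for all $i,j$,
\begin{equation}\label{split}
|\mb{R}_i'\mc{P}_\Phi(\mb{Z})\mb{e}_j|\le\sqrt{F_U\gU}\,\|\mb{P}_U\mb{z}_j\|+\sqrt{F_U\gV}\,\|\mb{Z}\mb{P}_V\|_F.
\end{equation}

\emph{On the support}, we bound the two norms by eq.~\eqref{mu}, applied to $\mb{z}_j\mb{e}_j'$ and to $\mb{Z}$. With $\sqrt{x}+\sqrt{y}\le\sqrt{2(x+y)}$ and \ref{A2}, this gives
\[
|\mb{R}_i'\mc{P}_\Phi(\mb{Z})\mb{e}_j|\le\mu\big(\sqrt{F_U\gU\kappa}+\sqrt{F_Us\gV}\big)\le\mu\sqrt{2c}\le\mu\sqrt{F_L}.
\]

\emph{Off the support}, we bound them by the triangle inequality:
\[
\|\mb{P}_U\mb{z}_j\|\le\sqrt{F_U\gU}\,\|\mb{w}_j\|_1,\qquad
\|\mb{Z}\mb{P}_V\|_F\le\sum_l\sqrt{s_l}\,\|\mb{P}_V\mb{e}_l\|\le s\sqrt{\gV}.
\]
Here entry $i$ of $\mb{w}_j$ is zero, so $|\mb{R}_i'\mb{z}_j|\le\rho\|\mb{w}_j\|_1$ by eq.~\eqref{coh}. As $\mc{P}_{\Phi^\perp}(\mb{Z})=\mb{Z}-\mc{P}_\Phi(\mb{Z})$, we get
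\[
|\mb{R}_i'\mc{P}_{\Phi^\perp}(\mb{Z})\mb{e}_j|\le\frac{(\rho+F_U\gU)\kappa}{\sqrt{F_L}}+\sqrt{F_U}\,s\gV\le\frac{c}{\sqrt{F_L}}\le\frac{c}{\sigma}.
\]

So the last two terms of eq.~\eqref{pair} contribute at most $\mu\sqrt{F_L}\|\mb{H}_\Omega\|_1+(c/\sigma)\|\mb{H}_\perp\|_1$. Moving the first of these to the left proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\mb{G}:=\mb{N}/\|\mb{N}\|_F$, or $\mb{G}:=\mb{0}$ if $\mb{N}=\mb{0}$. The row and column spaces of $\mb{G}$ are orthogonal to those of $\mb{UV}'$, so $\|\mb{UV}'-\mb{G}\|\le1$. Hence
\[
\|\mb{X}_0-\mb{RH}\|_*\ge\langle\mb{UV}'-\mb{G},\,\mb{X}_0-\mb{RH}\rangle=\|\mb{X}_0\|_*+\|\mb{N}\|_F-\langle\mb{R}'\mb{UV}',\mb{H}\rangle.
\]
Also $\|\mb{A}_0+\mb{H}\|_1\ge\|\mb{A}_0\|_1-\|\mb{H}_\Omega\|_1+\|\mb{H}_\perp\|_1$. Put $\beta:=\lambda+\|(\mb{R}'\mb{UV}')_\Omega\|_\infty>0$. By these two bounds and then Lemma~\ref{key}, the change $\Delta$ in the objective satisfies
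\begin{align}
\Delta&\ge\|\mb{N}\|_F+(\lambda-\xi)\|\mb{H}_\perp\|_1-\beta\|\mb{H}_\Omega\|_1\notag\\
&\ge\Big(1-\frac{\beta\sqrt{s}}{\sigma}\Big)\|\mb{N}\|_F+\Big(\lambda-\xi-\frac{\beta c}{\sigma^2}\Big)\|\mb{H}_\perp\|_1.\label{gap}
\end{align}

The second coefficient is positive, because $\lambda\ge\lambda_{\min}$ gives
\[
\lambda-\xi\ge C(\lambda+\xi)\ge C\beta>\beta c/\sigma^2.
\]
For the first coefficient, let $(i,j)$ lie in the support. Then $\mb{R}_i\mb{e}_j'\in\Omega_R$, so eq.~\eqref{mu} gives $|\mb{R}_i'\mb{UV}'\mb{e}_j|\le\|\mb{P}_U\mb{R}_i\|\|\mb{P}_V\mb{e}_j\|\le\mu\sqrt{F_U\gV}$. Since $s\gV\le c/F_U<\frac12<r$,
\begin{equation}\label{top}
\beta\sqrt{s}\le\lambda\sqrt{s}+\mu\sqrt{s\gV F_U}\le\lambda_{\max}\sqrt{s}+\mu\sqrt{rF_U}=\sigma,
\end{equation}
and the second inequality is strict unless $\mu=0$ and $\lambda=\lambda_{\max}$.

Thus $\Delta\ge0$ for every $\mb{H}$. Outside the exceptional case both coefficients in eq.~\eqref{gap} are positive. Then $\Delta=0$ forces $\mb{N}=\mb{0}$ and $\mb{H}_\perp=\mb{0}$, and Lemma~\ref{key} gives $\mb{H}_\Omega=\mb{0}$.
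\end{proof}

\begin{remark*}
By eq.~\eqref{top}, the solution stays unique for all positive $\lambda$ with
\[
\lambda_{\min}\le\lambda<\big(\sigma-\mu\sqrt{s\gV F_U}\big)/\sqrt{s},
\]
whether or not \ref{A1} holds. That is, the rank $r$ in $\lambda_{\max}$ can be replaced by $s\gV<\frac12$. Also, $\kappa$ is used only as an upper bound on the $s_j$. The proof therefore covers the variant \cite[Thm.~1]{RLRH}, which takes $\kappa=k$ in the fat case, with the same provisos.
\end{remark*}

\section{Examples}\label{sec:ex}
This section is not needed for the proof. It shows why Theorem~\ref{main} is worded as it is.

\paragraph{Assumption \ref{A2} is needed.}
Take $n=d=3$, $m=10$, $\mb{v}=\frac13(0,1,\dots,1)'$, and
\[
\mb{R}=\big[\mb{e}_1,\ \mb{e}_2,\ \tfrac13(2,2,1)'\big],\qquad\mb{X}_0=\mb{e}_3\mb{v}',\qquad\mb{A}_0=(1,1,0)'\mb{e}_1'.
\]
Then $r=1$, $s=\kappa=2$, $\mu=0$ and $\gU=\gV=\xi=\frac19$, and the frame bounds are $1\pm2\sqrt2/3$. Eq.~\eqref{printed} reads $2\le5$ and $\frac19\le\frac18$, so it holds. Since $c\ge2\rho>1>\sigma^2$, we have
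\[
\lambda_{\min}=\frac{\sigma^2\xi}{\sigma^2-2c}<0<\lambda_{\max},
\]
so \ref{A1} holds too. Now let $\mb{H}=t(-2,-2,3)'\mb{e}_1'$ with $0<t\le\frac12$. Then $\mb{RH}=t\mb{e}_3\mb{e}_1'$, and the objective changes by $\sqrt{1+t^2}-1-\lambda t$. This is negative for small $t$, so recovery fails for every $\lambda>0$.

\paragraph{The endpoint exception occurs.}
Let $n\ge10$ and $m=3n$. Let $\mb{u}\in\mathbb{R}^n$ and $\mb{v}\in\mathbb{R}^m$ be unit vectors, each with first entry zero and all other entries equal. Take $\mb{R}=\mb{I}$, $\mb{X}_0=\mb{uv}'$ and $\mb{A}_0=\mb{e}_1\mb{e}_1'$. Then $\mu=0$, $\sigma=1$, and $\gU,\gV,\xi\le\frac19$. Hence $c<\frac14$ and $0<\lambda_{\min}<\lambda_{\max}=1$. At $\lambda=1$, both $\{\mb{X}_0,\mb{A}_0\}$ and $\{\mb{Y},\mb{0}\}$ have objective value $2$.

\paragraph{RIP of order one is not enough.}
In the previous example take $\mb{R}=[\mb{I},\mb{e}_1]$ instead, and append a zero row to $\mb{A}_0$. This dictionary has the RIP with $k=1$ and $\delta=0$, and all the constants are unchanged. But the non-zero entry of $\mb{A}_0$ can be moved to the last row at no cost. Our proof uses $k\ge2$ only for eq.~\eqref{coh}, so it does apply to $k=1$ if $|\mb{R}_i'\mb{R}_l|\le\delta$ for all $i\ne l$.

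\paragraph{The value $\lambda=0$.}
Under \ref{A2}, this value lies in the interval only if $\xi=0$, that is, if $\mb{R}'\mb{U}=\mb{0}$. Then $\mb{X}=\mb{X}_0-\mb{RH}$ satisfies $\mb{X}'\mb{X}=\mb{X}_0'\mb{X}_0+(\mb{RH})'\mb{RH}$. No singular value decreases, and at least one increases unless $\mb{RH}=\mb{0}$. So $\{\mb{X}_0,\mb{A}_0\}$ is still a solution. It is unique in the thin case, but not in the fat case, where $\mb{R}$ has a null space.

\section{Conclusions}\label{sec:conc}
The recovery guarantee of \cite{RLH} follows from one null space inequality, proved by pairing a perturbation with its column-normalized on-support part. The two ends of the admissible interval for $\lambda$ correspond to the two coefficients in eq.~\eqref{gap}. Like the original argument, ours bounds a nuclear norm from below by a Frobenius norm and requires $s<m/(2r)$. We leave open whether a direct argument can reach the much larger sparsity levels seen in the simulations of \cite{RLH}.

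\end{document}
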